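# Elementary Proofs of Exactness for Robust Workforce Management with Crowdsourced Delivery

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Cheng, Sim and Zhao, which reduces their robust satisficing model for crowdsourced delivery to a binary search over deterministic problems. We work in their setting of finitely many payment levels, simplex supports and a weighted sup-norm Wasserstein distance. The proof rests on one inequality about capped payments and invokes no duality or minimax theorem. The deterministic problem printed in their manuscript omits a feasibility constraint, and a one-job example shows that the omission changes the optimal value. We prove the theorem with this constraint restored. We also prove the printed version when shortfalls can be outsourced at the highest payment. Their reformulation of the basic model then follows from one linear programming dual. Finally, we show by a direct exchange of couriers that the basic reduced information model is exact when all jobs can be assigned and each courier quotes a single payment.

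*Key words*: robust satisficing, crowdsourced delivery, reduced information, elementary proofs

## 1. Introduction

A delivery platform must hire its contracted couriers before it knows how many jobs will arrive or what ad-hoc couriers will ask for them. Cheng, Sim and Zhao (2025), henceforth CSZ, handle this uncertainty by recording only the number of accepted bids at each payment level. On these counts they build a robust satisficing model, which limits how far the expected cost can exceed a target as the distribution moves away from the data.

Their main result is Theorem 5, according to which this model can be solved by a binary search over deterministic problems. Theorem 4 gives a single deterministic problem for the basic version of the model. Theorem 2 says that the counts determine the true cost if each courier quotes one payment. In this paper we reprove all three. Our numbering of CSZ's results, and our correction to Theorem 5, refer to their manuscript. We have not compared it with the typeset article.

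### Literature review

Robust satisficing is due to Long et al. (2023). The reformulations it needs are closely related to those of Wasserstein distributionally robust optimization. Mohajerin Esfahani and Kuhn (2018) treat piecewise affine losses by convex duality, and two-stage problems by listing the vertices of the dual recourse polyhedron. Zhang et al. (2022) give a short general proof of Wasserstein duality. Its first step rewrites a penalized worst-case expectation in terms of couplings. Our coupling argument is the finite-sample case of this standard step, which CSZ also use.

The part specific to delivery is that the recourse cost has at most $N+1$ affine pieces when there are $N$ payment levels. CSZ find the pieces by applying strong duality and optimizing the multiplier over $N+1$ intervals. We take their pieces and check them against the greedy solution of the continuous knapsack problem (Dantzig 1957). The check is an explicit instance of complementary slackness.

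CSZ prove their Theorem 2 through the M-convexity theory of Murota (1998). It can also be deduced from older results. One route combines transversal matroids (Edmonds and Fulkerson 1965) with the optimality theorem of Gale (1968). Another uses the nesting lemma for optimal assignments in Buck et al. (2002, Section 2.2), which is the closest antecedent of our proof. We borrow the classical idea of following alternating paths between two matchings, and the exchange we obtain is a transversal-matroid instance of that of Brualdi (1969). Because one of our matchings covers every job, a single kind of path suffices and no greedy theorem for matroids is needed.

### Our contributions

1. We prove the main theorem without a duality theorem. One inequality replaces the dualization of the recourse problem and the analysis of its multiplier. The passage from distributions to samples remains the standard one.
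2. We obtain CSZ's Theorem 4 as a corollary. Their proof uses two linear programming duals, a minimax interchange and its own feasibility argument. Ours uses one dual.
3. We prove CSZ's Theorem 2 by iterating one injective map. This removes M-convexity, the local-to-global optimality theorem, residual networks and the induction on the number of couriers.
4. We show that the printed form of the main theorem is false under CSZ's definition of the recourse cost, and we prove two corrected forms. Neither restricts the data. Their Theorems 2 and 4 need no correction.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $a^+=\max\{a,0\}$. The all-ones vector is $\mathbf 1$ and the $n$th unit vector is $\boldsymbol e_n$. Random variables carry a tilde, and $\mathcal P_0(\mathcal Z)$ is the set of distributions on $\mathcal Z$. An infeasible minimization problem has value $+\infty$, as in CSZ. Proofs are collected in Appendix A.

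## 2. Workforce management with bids

The platform chooses staffing levels $\boldsymbol x$ for $I$ shifts from a nonempty set $\mathcal X\subseteq\mathbb Z_+^I$, at wages $\boldsymbol w\ge\mathbf 0$. In period $t\in[T]$ it then has $\boldsymbol a_t^\top\boldsymbol x$ contracted couriers, where $\boldsymbol a_t\in\{0,1\}^I$.

Period $t$ brings $J_t$ jobs and a finite set $\mathcal B_t$ of bids. A bid names an ad-hoc courier, a job and a level $n\in[N]$. It costs $p_n$, where $0<p_1\le\dots\le p_N$. A *matching* is a set of bids in which no courier or job appears twice. The crowdsourcing cost is

$$
f_t(\boldsymbol x,\mathcal B_t)=\min\{\text{cost of } M \mid M\subseteq\mathcal B_t \text{ is a matching},\ |M|\ge J_t-\boldsymbol a_t^\top\boldsymbol x\}. \tag{1}
$$

CSZ write (1) as a linear program. As they note when defining it, the two forms agree, because a feasible, bounded network flow problem with integer data has an integer optimal solution (Ahuja et al. 1993). We keep their standing assumption.

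**Assumption 1.** *In each period, some matching covers all the jobs.*

## 3. Basic reduced information

Fix any cheapest matching $M_t^*$ that covers all jobs of period $t$. Let $z_{tn}$ count its bids at level $n$, so that $\mathbf 1^\top\boldsymbol z_t=J_t$. For $\gamma\ge0$, $v\in\mathbb R$ and $\boldsymbol z\in\mathbb R_+^N$, define the recourse cost

$$
h(\gamma,v,\boldsymbol z)=\min\{\boldsymbol p^\top\boldsymbol y \mid \mathbf 1^\top\boldsymbol y\ge\gamma\mathbf 1^\top\boldsymbol z-v,\ \ \mathbf 0\le\boldsymbol y\le\gamma\boldsymbol z\}. \tag{2}
$$

The basic model estimates (1) by $g_t(\boldsymbol x,\boldsymbol z_t)=h(1,\boldsymbol a_t^\top\boldsymbol x,\boldsymbol z_t)$.

Put $p_0=0$. For $0\le n\le N$, let $\boldsymbol q_n\in\mathbb R^N$ be the payment vector capped at $p_n$, that is, $q_{nm}=\min\{p_m,p_n\}$.

**Lemma 1.** *If $v<0$, then $h(\gamma,v,\boldsymbol z)=+\infty$. If $v\ge0$, then*

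$$
h(\gamma,v,\boldsymbol z)=\max_{0\le n\le N}\{\gamma\,\boldsymbol q_n^\top\boldsymbol z-p_nv\}, \tag{3}
$$

*and an optimal $\boldsymbol y$ is obtained by removing $\min\{v,\gamma\mathbf 1^\top\boldsymbol z\}$ units from $\gamma\boldsymbol z$, highest levels first.*

The idea is that capping payments at $p_n$ can only lower the bill, and that each courier released then saves at most $p_n$. Nothing is lost if the cap is the payment of the most expensive courier retained.

**Theorem 1** (CSZ, Theorem 2). *Under Assumption 1, $f_t(\boldsymbol x,\mathcal B_t)\le g_t(\boldsymbol x,\boldsymbol z_t)$ for every $\boldsymbol x\in\mathcal X$. Equality holds if each courier asks the same payment in all of that courier's bids.*

The proof takes an optimal matching for (1) and replaces each of its couriers outside $M_t^*$ by a distinct courier of $M_t^*$ who is no more expensive.

## 4. Generalized reduced information

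Let $\bar z_t$ bound the number of jobs in period $t$. Choose integer breakpoints $u_{t\ell}\ge0$, $\ell\in[L_t]$, with $u_{t1}=0$ and $\bar z_{t\ell}:=\bar z_t-u_{t\ell}\ge1$. The vector $\boldsymbol z_t^\ell$ counts, by level, the bids of a cheapest matching of size at least $J_t-u_{t\ell}$. The collection $\boldsymbol z=(\boldsymbol z_t^\ell)_{t,\ell}$ lies in

$$
\mathcal Z=\prod_{t,\ell}\mathcal Z_t^\ell,\qquad \mathcal Z_t^\ell=\{\boldsymbol z\in\mathbb R_+^N\mid\mathbf 1^\top\boldsymbol z\le\bar z_{t\ell}\}.
$$

We are given samples $\boldsymbol z^\omega=(\boldsymbol z_t^{\ell\omega})_{t,\ell}\in\mathcal Z$, $\omega\in[\Omega]$, with empirical distribution $\hat{\mathbb P}$. Unless stated otherwise, $t$, $\ell$, $\omega$ and $n$ range over $[T]$, $[L_t]$, $[\Omega]$ and $[N]$.

A *decision* also gives each breakpoint a weight $\gamma_{t\ell}$ and a share $\eta_{t\ell}$ of the contracted couriers. The set of decisions is

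$$
\mathcal D=\{(\boldsymbol x,\boldsymbol\eta,\boldsymbol\gamma)\mid \boldsymbol x\in\mathcal X,\ \ \boldsymbol\eta_t,\boldsymbol\gamma_t\in\mathbb R_+^{L_t},\ \ \mathbf 1^\top\boldsymbol\eta_t=\boldsymbol a_t^\top\boldsymbol x,\ \ \mathbf 1^\top\boldsymbol\gamma_t=1\ \ \forall t\}.
$$

For a given decision, we write

$$
v_{t\ell}=\eta_{t\ell}-u_{t\ell}\gamma_{t\ell},\qquad C(\boldsymbol z)=\boldsymbol w^\top\boldsymbol x+\sum_{t,\ell}h(\gamma_{t\ell},v_{t\ell},\boldsymbol z_t^\ell). \tag{4}
$$

The empirical optimal value is $Z_0=\min_{\mathcal D}\mathbb E_{\hat{\mathbb P}}[C(\tilde{\boldsymbol z})]$.

## 5. Robust satisficing models

### Generalized model

Define the transport cost

$$
d_{\boldsymbol\gamma}(\boldsymbol z,\boldsymbol\xi)=\sum_{t,\ell}\frac{\gamma_{t\ell}}{\bar z_{t\ell}}\|\boldsymbol z_t^\ell-\boldsymbol\xi_t^\ell\|_\infty .
$$

Let $\Delta_{\boldsymbol\gamma}(\mathbb P,\hat{\mathbb P})$ be the infimum of its expectation over all couplings of $\mathbb P$ and $\hat{\mathbb P}$. For a target $\tau$, the robust satisficing problem is

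$$
\begin{aligned}
\kappa_\tau=\min\ &k\\
\text{s.t. }&\mathbb E_{\mathbb P}[C(\tilde{\boldsymbol z})]\le\tau+k\Delta_{\boldsymbol\gamma}(\mathbb P,\hat{\mathbb P})\quad\forall\,\mathbb P\in\mathcal P_0(\mathcal Z),\\
&(\boldsymbol x,\boldsymbol\eta,\boldsymbol\gamma)\in\mathcal D,\quad k\ge0.
\end{aligned} \tag{5}
$$

This is CSZ's Problem (19), with $k\ge0$ written out as in their Problems (16) and (20). Put

$$
\alpha_{tn}^{\ell\omega}(k)=\max_{\boldsymbol z\in\mathcal Z_t^\ell}\Big\{\boldsymbol q_n^\top\boldsymbol z-\frac{k}{\bar z_{t\ell}}\|\boldsymbol z-\boldsymbol z_t^{\ell\omega}\|_\infty\Big\},\qquad \bar\kappa=(\mathbf 1^\top\boldsymbol p)\max_t\bar z_t. \tag{6}
$$

**Theorem 2** (Main theorem; CSZ, Theorem 5, with the constraint $v_{t\ell}\ge0$ restored). *Problem (5) is equivalent to $\min\{k\ge0\mid\rho(k)\le\tau\}$, where*

$$
\begin{aligned}
\rho(k)=\min\ &\boldsymbol w^\top\boldsymbol x+\frac1\Omega\sum_{\omega,t,\ell}r_t^{\ell\omega}\\
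\text{s.t. }&r_t^{\ell\omega}\ge\alpha_{tn}^{\ell\omega}(k)\gamma_{t\ell}-p_nv_{t\ell},\quad r_t^{\ell\omega}\ge0&&\forall\,\omega,t,\ell,n,\\
&v_{t\ell}\ge0&&\forall\,t,\ell,\\
&(\boldsymbol x,\boldsymbol\eta,\boldsymbol\gamma)\in\mathcal D.
\end{aligned} \tag{7}
$$

*More precisely, a decision is feasible in (5) at a given $k\ge0$ if and only if it extends to a feasible point of (7) with objective at most $\tau$. For every $\tau\ge Z_0$, Problem (5) is feasible and $\kappa_\tau\in[0,\bar\kappa]$.*

The proof inserts (3) into the cost and moves each sample to its worst location. Since $\rho$ is nonincreasing, for $\tau\ge Z_0$ a binary search finds $\kappa_\tau$ to accuracy $\epsilon\in(0,\bar\kappa)$ with $\lceil\log_2(\bar\kappa/\epsilon)\rceil$ evaluations of $\rho$. The results of this section also hold when $\mathcal X$ is a nonempty polyhedron in $\mathbb R_+^I$. In that case (7) is a linear program.

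### Basic model

If every $L_t=1$, then $\gamma_{t1}=1$ and $v_{t1}=\boldsymbol a_t^\top\boldsymbol x\ge0$. The restored constraint is then automatic, and (5) is CSZ's basic robust satisficing model. We drop the index $\ell$.

**Corollary 1** (CSZ, Theorem 4). *If $L_t=1$ for all $t$, then (5) is equivalent to*

$$
\begin{aligned}
\min\ &k\\
\text{s.t. }&\boldsymbol w^\top\boldsymbol x+\frac1\Omega\sum_{\omega,t}r_t^\omega\le\tau,\\
&r_t^\omega\ge\bar z_t\phi_{tn}^\omega+(\boldsymbol\theta_{tn}^\omega)^\top\boldsymbol z_t^\omega-p_n\boldsymbol a_t^\top\boldsymbol x&&\forall\,\omega,t,n,\\
&\bar z_t\|\boldsymbol\theta_{tn}^\omega\|_1\le k,\quad \phi_{tn}^\omega\mathbf 1+\boldsymbol\theta_{tn}^\omega\ge\boldsymbol q_n&&\forall\,\omega,t,n,\\
&r_t^\omega\ge0,\quad\phi_{tn}^\omega\ge0,\quad\boldsymbol\theta_{tn}^\omega\in\mathbb R^N&&\forall\,\omega,t,n,\\
&\boldsymbol x\in\mathcal X,\quad k\ge0.
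\end{aligned} \tag{8}
$$

*For every $\tau\ge Z_0$, this problem is feasible and its value lies in $[0,\bar\kappa]$.*

### The printed formulation

CSZ's Problem (21) is (7) without the constraints $v_{t\ell}\ge0$ and $\boldsymbol\eta_t\ge\mathbf 0$. Denote its value by $\rho^\circ(k)$. In effect, it applies (3) to negative $v$, where (2) is infeasible.

Let $h^\circ$ be defined by (2) with the single bound $y_N\le\gamma z_N$ deleted. Under $h^\circ$, any shortfall can be outsourced at payment $p_N$.

**Proposition 1.**

*(a) There is an instance with $\tau=Z_0$ in which $\kappa_\tau=2$ but $\rho^\circ(1)\le\tau$. Thus Theorem 2 fails if $\rho$ is replaced by $\rho^\circ$.*

*(b) If $h$ is replaced by $h^\circ$ in (4), then $\kappa_\tau=\min\{k\ge0\mid\rho^\circ(k)\le\tau\}$ in every instance, and $\kappa_\tau\in[0,\bar\kappa]$ for every $\tau\ge Z_0$.*

One may therefore keep CSZ's model and add the linear constraints $v_{t\ell}\ge0$, or keep their deterministic problem and read the model as allowing outsourcing.

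## 6. Conclusion

The reformulation theorems of CSZ rest on the fact that a suitable cap on payments certifies the greedy recourse decision. Their single payment theorem rests on passing jobs along chains of couriers. Arguing directly from these facts shortens the proofs. It also exposes the feasibility constraint that the generalized reformulation needs.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

A feasible $\boldsymbol y$ satisfies $0\le\mathbf 1^\top(\gamma\boldsymbol z-\boldsymbol y)\le v$, so there is none if $v<0$. Let $v\ge0$. Since $\boldsymbol q_n\le\boldsymbol p$ and $\boldsymbol q_n\le p_n\mathbf 1$, every feasible $\boldsymbol y$ and every $0\le n\le N$ satisfy

$$
\boldsymbol p^\top\boldsymbol y\ \ge\ \boldsymbol q_n^\top\boldsymbol y\ =\ \gamma\boldsymbol q_n^\top\boldsymbol z-\boldsymbol q_n^\top(\gamma\boldsymbol z-\boldsymbol y)\ \ge\ \gamma\boldsymbol q_n^\top\boldsymbol z-p_nv. \tag{A.1}
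$$

Take the feasible $\boldsymbol y$ described in the lemma. If $\boldsymbol y=\mathbf 0$, equality holds with $n=0$. Otherwise let $n$ be the highest level with $y_n>0$. Then $\boldsymbol y$ is supported on levels $m\le n$, where $q_{nm}=p_m$. The removed part $\gamma\boldsymbol z-\boldsymbol y$ has total $v$ and is supported on levels $m\ge n$, where $q_{nm}=p_n$. So equality holds throughout (A.1). ∎

### A.2 Proof of Theorem 1

By Lemma 1, $g_t$ is the cost of the $(J_t-\boldsymbol a_t^\top\boldsymbol x)^+$ cheapest bids of $M_t^*$. These bids are feasible in (1), so $f_t\le g_t$.

Suppose now that each courier $c$ has a single payment $b(c)$. Let $M$ be optimal in (1), and let $\mathcal K$ and $\mathcal K^*$ be the sets of couriers of $M$ and $M_t^*$. For $c\in\mathcal K$, take the job that $c$ holds in $M$ and let $\sigma(c)$ be its holder in $M_t^*$. Since $M_t^*$ covers all jobs, this defines an injection $\sigma:\mathcal K\to\mathcal K^*$.

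From each $c_0\in\mathcal K\setminus\mathcal K^*$, form the chain $c_{i+1}=\sigma(c_i)$, continuing while $c_i\in\mathcal K$. The map $\sigma$ is injective and no starting point lies in its image, so the chains neither repeat a courier nor meet. Each therefore ends at its own courier $c_m\in\mathcal K^*\setminus\mathcal K$.

Given one chain, modify $M_t^*$ by passing the job of $c_{i+1}$ to $c_i$ for each $i<m$. The new pairs are bids of $M$. The result is a matching that covers all jobs, and its set of couriers is $\mathcal K^*$ with $c_0$ in place of $c_m$. Optimality of $M_t^*$ gives $b(c_m)\le b(c_0)$.

In $\mathcal K$, replace the start of every chain by its end. This gives $|M|\ge(J_t-\boldsymbol a_t^\top\boldsymbol x)^+$ distinct couriers of $M_t^*$ with total payment at most $f_t$. Hence $g_t\le f_t$. ∎

### A.3 Proof of Theorem 2

Fix $k\ge0$ and a decision. If some $v_{t\ell}<0$, then $C\equiv+\infty$ and the decision is infeasible in both (5) and (7). So assume that all $v_{t\ell}\ge0$.

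Formula (6) with $n=0$ gives $\alpha_{t0}^{\ell\omega}(k)=0$. By Lemma 1 and an exchange of two maxima,

$$
\max_{\boldsymbol z\in\mathcal Z_t^\ell}\Big\{h(\gamma_{t\ell},v_{t\ell},\boldsymbol z)-\frac{k\gamma_{t\ell}}{\bar z_{t\ell}}\|\boldsymbol z-\boldsymbol z_t^{\ell\omega}\|_\infty\Big\}
=\max_{0\le n\le N}\{\alpha_{tn}^{\ell\omega}(k)\gamma_{t\ell}-p_nv_{t\ell}\}. \tag{A.2}
$$

The right side is the least value of $r_t^{\ell\omega}$ allowed in (7). Give $r_t^{\ell\omega}$ this value, and let $R$ be the resulting objective. Since $\mathcal Z$ is a product, summing (A.2) gives

$$
C(\boldsymbol z)\le\boldsymbol w^\top\boldsymbol x+\sum_{t,\ell}r_t^{\ell\omega}+k\,d_{\boldsymbol\gamma}(\boldsymbol z,\boldsymbol z^\omega)\qquad\forall\,\boldsymbol z\in\mathcal Z,\ \omega\in[\Omega],
$$

with equality, for each $\omega$, at some $\boldsymbol z=\boldsymbol\zeta^\omega$.

Integrate this inequality against a coupling of any $\mathbb P$ with $\hat{\mathbb P}$, and take the infimum over couplings. We get $\mathbb E_{\mathbb P}[C]\le R+k\Delta_{\boldsymbol\gamma}(\mathbb P,\hat{\mathbb P})$. On the other hand, if $\mathbb P$ puts mass $1/\Omega$ on each $\boldsymbol\zeta^\omega$, then

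$$
\mathbb E_{\mathbb P}[C]=R+\frac k\Omega\sum_\omega d_{\boldsymbol\gamma}(\boldsymbol\zeta^\omega,\boldsymbol z^\omega)\ge R+k\Delta_{\boldsymbol\gamma}(\mathbb P,\hat{\mathbb P}).
$$

So the constraint of (5) holds if and only if $R\le\tau$. This is the claimed equivalence.

Finally, let $k=\bar\kappa$. For every $\boldsymbol z\in\mathcal Z_t^\ell$,

$$
\boldsymbol q_n^\top(\boldsymbol z-\boldsymbol z_t^{\ell\omega})\le(\mathbf 1^\top\boldsymbol p)\|\boldsymbol z-\boldsymbol z_t^{\ell\omega}\|_\infty\le\frac{\bar\kappa}{\bar z_{t\ell}}\|\boldsymbol z-\boldsymbol z_t^{\ell\omega}\|_\infty ,
$$

so $\alpha_{tn}^{\ell\omega}(\bar\kappa)=\boldsymbol q_n^\top\boldsymbol z_t^{\ell\omega}$. Lemma 1 then gives $R=\mathbb E_{\hat{\mathbb P}}[C]$. Thus $\rho(\bar\kappa)=Z_0$, and $\kappa_\tau\le\bar\kappa$ whenever $\tau\ge Z_0$. ∎

**Remark** (Attainment). The minima above exist, a point CSZ leave implicit. If $\mathcal X$ is a polyhedron, or if $\boldsymbol x$ is fixed, then (7) is a feasible linear program bounded below.

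For $\mathcal X\subseteq\mathbb Z_+^I$, the optimal contribution of period $t$ depends only on the integer $\boldsymbol a_t^\top\boldsymbol x$. It vanishes once $\boldsymbol a_t^\top\boldsymbol x\ge\bar z_t$: use only the first breakpoint and note that $\alpha_{tn}^{1\omega}(k)\le p_n\bar z_t$. So it takes finitely many values. The wage bill $\boldsymbol w^\top\boldsymbol x$ takes finitely many values below any bound, and hence $\rho(k)$ is attained.

Each $\alpha_{tn}^{\ell\omega}$ is 1-Lipschitz in $k$, so $\rho$ is $T$-Lipschitz. A least feasible $k$ therefore exists whenever some $k$ is feasible. The same reasoning applies to $\rho^\circ$.

### A.4 Proof of Corollary 1

Write (6) as the linear program

$$
\alpha_{tn}^\omega(k)=\max_{\boldsymbol z\ge\mathbf 0,\ s\ge0}\{\boldsymbol q_n^\top\boldsymbol z-ks\mid\mathbf 1^\top\boldsymbol z\le\bar z_t,\ \ \pm(\boldsymbol z-\boldsymbol z_t^\omega)\le\bar z_ts\mathbf 1\}.
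$$

It is feasible and bounded, so its dual attains the same value. Give the constraints multipliers $\phi\ge0$ and $\boldsymbol\theta^\pm\ge\mathbf 0$, and put $\boldsymbol\theta=\boldsymbol\theta^+-\boldsymbol\theta^-$. For a given $\boldsymbol\theta$, the least value of $\mathbf 1^\top(\boldsymbol\theta^++\boldsymbol\theta^-)$ is $\|\boldsymbol\theta\|_1$. The dual is therefore

$$
\alpha_{tn}^\omega(k)=\min_{\phi\ge0,\ \boldsymbol\theta}\{\bar z_t\phi+\boldsymbol\theta^\top\boldsymbol z_t^\omega\mid\phi\mathbf 1+\boldsymbol\theta\ge\boldsymbol q_n,\ \ \bar z_t\|\boldsymbol\theta\|_1\le k\}.
$$

Substituting this into Theorem 2, with $\gamma_{t1}=1$ and $v_{t1}=\boldsymbol a_t^\top\boldsymbol x$, gives (8) and the bound on its value. CSZ state the result for their intermediate Problem (17). Its constraint is $R\le\tau$, written with the left side of (A.2), so that problem is equivalent to (8) as well. ∎

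### A.5 Proof of Proposition 1

(a) Take $T=I=N=\Omega=1$ and suppress these indices. Let $\mathcal X=\mathbb Z_+$, $a=p=1$, $w=2$, $\bar z=2$ and $(u_1,u_2)=(0,1)$. The sample has one job and one bid, so its counts at the two breakpoints are $(1,0)$. The support is $\mathcal Z=[0,2]\times[0,1]$.

Any $x\ge1$ costs at least 2. If $x=0$, then $\boldsymbol\eta=\mathbf 0$, and a finite cost forces $\boldsymbol\gamma=(1,0)$. In that case $C(\boldsymbol z)=z^1$, the first coordinate of $\boldsymbol z$. Hence $Z_0=1$.

Let $\tau=1$. Taking $\mathbb P=\hat{\mathbb P}$ in (5) excludes every other decision, and the constraint becomes

$$
\mathbb E_{\mathbb P}[\tilde z^1]\le1+\frac k2\,\mathbb E_{\mathbb P}|\tilde z^1-1|\qquad\forall\,\mathbb P\in\mathcal P_0(\mathcal Z).
$$

This holds for $k\ge2$. It fails for $k<2$ at a point mass with $z^1=2$. So $\kappa_1=2$.

At the second breakpoint, $\alpha(1)=\max_{0\le z\le1}\{z-|z|\}=0$. Thus $x=0$, $\boldsymbol\eta=\mathbf 0$, $\boldsymbol\gamma=(0,1)$ and $\boldsymbol r=(0,1)$ are feasible in the printed problem at $k=1$. This gives $\rho^\circ(1)\le1$.

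(b) Since $q_{nN}=p_n$, inequality (A.1) does not use the bound $y_N\le\gamma z_N$. For $v\ge0$, equality is attained as before. For $v<0$, it is attained at $\boldsymbol y=\gamma\boldsymbol z-v\boldsymbol e_N$ with $n=N$. So $h^\circ$ satisfies (3) for every real $v$. The proof of Theorem 2 now applies and yields (7) without the constraints $v_{t\ell}\ge0$.

It remains to show that dropping $\boldsymbol\eta_t\ge\mathbf 0$ does not lower the value. Both $p_n$ and $\alpha_{tn}^{\ell\omega}(k)$ are nondecreasing in $n$. If $\eta_{t\ell}\le0$, then $v_{t\ell}\le0$, so the maximum on the right of (A.2) is attained at $n=N$. Raising a negative $\eta_{t\ell}$ to zero therefore saves exactly $p_N$ per unit. Since $\mathbf 1^\top\boldsymbol\eta_t\ge0$, these units can be taken from the positive coordinates of $\boldsymbol\eta_t$, at a cost of at most $p_N$ per unit. This restores $\boldsymbol\eta_t\ge\mathbf 0$ without increasing the objective. ∎
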